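# On the Gain from Sampling Diversity in Best-of-$N$: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Varying the prompt between attempts is a common way to improve Best-of-$N$ sampling from a large language model. The main theorem of Wang et al. (2026) asserts that, under dispersion and fidelity hypotheses, doing so shrinks the gap between the failure probability and its limit by a factor linear in $N$. We show that **this statement is false as printed**, already for two inputs and two prompts. We then give a short proof of a corrected statement, based on one use of Cauchy–Schwarz and one of Jensen's inequality. The correction adds a term for blind spots and states a variance bound that the original argument uses tacitly. Neither change can be dropped. The resulting factor is explicit and exponential in $N$. The printed inequality follows, with this larger factor, under the conditions that the original argument relies on. Given the variance bound, these conditions hold whenever the baseline failure probability tends to zero.

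## 1 Introduction

A large language model (LLM) paired with a verifier solves more problems when it is allowed more attempts (Brown et al., 2024). Attempts made with one prompt tend to fail on the same inputs, so it is natural to draw a fresh prompt perturbation for each. Wang et al. (2026) support this practice with experiments and a theorem. Let $P_{\rm div}^N$ and $P_{\rm reg}^N$ be the probabilities that $N$ diversified or $N$ baseline attempts all fail, with limits $P_{\rm div}^\infty$ and $P_{\rm reg}^\infty$. Their Theorem 3.5, restated as Theorem B.5, claims that $P_{\rm div}^\infty\le P_{\rm reg}^\infty$ and

$$
P_{\rm div}^N\ \le\ \frac{P_{\rm reg}^N-P_{\rm reg}^\infty}{1+C_N}+P_{\rm div}^\infty \tag{1}
$$

for a positive increasing sequence $C_N=\Omega\big(\mu^2N/(1+\epsilon)\big)$. Here $\mu$ (their $\hat\mu_1$) measures dispersion and $\epsilon$ measures loss of fidelity.

Their argument draws $N$ decoding modes, expands around the empirical mean of the log failure probabilities, bounds $e^x-x-1$ piecewise, and applies concentration to two empirical moments. Its last step subtracts the two limits inside a multiplicative comparison. That step is invalid, and Table 1 shows that the conclusion fails with it.

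| | Input A, prompts 0 and 1 | Input B, prompts 0 and 1 | $P_{\rm reg}^N$ | $P_{\rm div}^N$ |
|---|---|---|---|---|
| Example I | $\frac12,\ 1$ | $1,\ \frac12$ | $\frac12+\frac12(\frac12)^N$ | $(\frac34)^N$ |
| Example II | $\frac14,\ \frac12$ | $1,\ 1$ | $\frac12+\frac12(\frac14)^N$ | $\frac12+\frac12(\frac38)^N$ |

**Table 1: Two counterexamples.** The input columns give single-attempt failure probabilities. Inputs are equally likely. The baseline uses prompt 0, and the diversified policy picks a prompt uniformly at each attempt. Both examples satisfy the hypotheses, yet in both (1) would force $1+C_N\le(2/3)^N$.

We therefore cannot prove the printed statement in its full generality, and we prove a corrected one. Our contributions are as follows.

- We show **why** diversity helps, by a three-step proof that considers a single random mode and needs no concentration inequality (Theorem 3.5).
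- We show **when** (1) holds. It fails under the printed hypotheses. It holds, with exponential $C_N$, once the tacit assumptions of the original argument are granted (Section 4).
- We show **how tight** the correction is. Both changes are needed, and the exponential rate cannot be improved by a constant factor (Section 5).

## 2 Preliminaries

**Task description.** An input $r\sim\mathcal R$ consists of an instruction and a question. The solver returns a random answer, which a verifier accepts or rejects.

**Best-of-$N$ sampling.** The solver makes $N$ attempts and fails if all are rejected. Each attempt runs in a decoding mode $\zeta$. Given the input and the modes, attempts are independent.

## 3 Why Diversity Improves Best-of-$N$: A Second-Moment Perspective

This section states the corrected theorem. Its complete proof is in Appendix A.1.

**Setting.** We keep the model of Wang et al. A mode $\zeta=(\eta,\xi)$ has a base part $\eta\sim\nu_0$ and an independent auxiliary part $\xi\sim\Pi$, such as a prompt perturbation. Let $f(r,\zeta)$ be the probability that one attempt fails, and put

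$$
q=\log f,\qquad a(r)=\mathbb E_\zeta f(r,\zeta).
$$

The diversified policy redraws $\zeta$ at each attempt. The baseline uses one mode $(\eta,\xi^0)$ throughout, where $\xi^0$ is a fixed reference. Thus

$$
P_{\rm div}^N=\mathbb E_r\,a(r)^N,\qquad P_{\rm reg}^N=\mathbb E_{r,\eta}\,f(r,\eta,\xi^0)^N .
$$

These are the definitions displayed with the original theorem. Appendix A.4 treats a baseline that redraws $\eta$. Let $S$ be the set of *solvable* inputs, those with $f(r,\zeta)<1$ for some mode, baseline modes included.

**Hypotheses.** The first two are those of Wang et al.

**Hypothesis 3.1 (Dispersion).** There is $\mu>0$ such that $\mathbb E_{\eta,\xi}\,|q-\mathbb E_\xi q|\ge\mu$ for every $r\in S$.

**Hypothesis 3.2 (Fidelity).** There is $\epsilon\in[0,1)$ such that, for every $\xi$ and every $N\ge1$,

$$
\mathbb E_{r,\eta}\,f(r,\eta,\xi)^N\le(1+\epsilon)\,\mathbb E_{r,\eta}\,f(r,\eta,\xi^0)^N .
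$$

**Hypothesis 3.3 (Bounded variance).** There is $\sigma<\infty$ such that, for every $r\in S$, the variable $q(r,\zeta)$ is square integrable and $\operatorname{Var}_\zeta q\le\sigma^2$.

**Remark 3.4 (Role of Hypothesis 3.3).** Wang et al. do not list this hypothesis. However, they invoke Hoeffding's or Bernstein's inequality with constants independent of $r$, which calls for a uniform bound on the range or variance of $q$. Either bound gives Hypothesis 3.3. It is automatic when there are finitely many inputs and modes and $q$ is finite.

**Main result.** Define

$$
v=\Big(\frac{\mu}{2+2\sigma+\mu}\Big)^2,\qquad
1+C_N=\frac{(1+v)^{N-1}}{1+\epsilon},\qquad
\Delta=P_{\rm reg}^\infty-\frac{P_{\rm div}^\infty}{1+\epsilon}. \tag{2}
$$

**Theorem 3.5 (Corrected diversity bound).** *Under Hypotheses 3.1–3.3, we have $P_{\rm div}^\infty\le P_{\rm reg}^\infty$, and for every $N\ge1$,*

$$
P_{\rm div}^N\ \le\ \frac{P_{\rm reg}^N-P_{\rm reg}^\infty+\Delta}{1+C_N}+P_{\rm div}^\infty . \tag{3}
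$$

*The sequence $C_N$ is increasing and is positive for $N>1+\epsilon/v$. It is $\Omega\big(\mu^2N/(1+\epsilon)\big)$, with an implied constant depending only on $\sigma$.*

> *Diversity never raises the limiting failure probability, and the gain factor grows exponentially. The bound differs from (1) by the exponentially small term $\Delta/(1+C_N)$, which accounts for blind spots, meaning failures that persist under unlimited baseline sampling.*

## 4 When the Printed Inequality Holds

### 4.1 Failure Modes

The correction splits into two nonnegative parts:

$$
\Delta=\big(P_{\rm reg}^\infty-P_{\rm div}^\infty\big)+\frac{\epsilon}{1+\epsilon}\,P_{\rm div}^\infty .
$$

Only the first is nonzero in Example I, and only the second in Example II. The next result therefore shows that neither can be deleted.

**Proposition 4.1.** *Both examples in Table 1 satisfy Hypotheses 3.1–3.3. In both, (1) fails for every $N\ge1$ and every choice of $C_N\ge0$.*

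In Example I, diversity removes a blind spot. It reaches a better limit than the baseline, but approaches that limit more slowly. In Example II, an unsolvable input keeps the fidelity ratio near one and conceals a worse prompt. Diversity then hurts at every budget.

### 4.2 Sufficient Conditions

Let $W_N=\mathbb E_{r,\zeta}\big[f(r,\zeta)^N\,\mathbf 1\{r\in S\}\big]$. The last step of the original argument uses

$$
W_N\le(1+\epsilon)\big(P_{\rm reg}^N-P_{\rm reg}^\infty\big), \tag{4}
$$

which does not follow from Hypothesis 3.2.

**Corollary 4.2.** *Assume Hypotheses 3.1 and 3.3. Then $P_{\rm div}^\infty\le P_{\rm reg}^\infty$, and (1) holds in each of the following cases.*

1. **Fidelity on solvable inputs.** *It holds with the $C_N$ of (2) for every $N$ satisfying (4).*
2. **No blind spots.** *If Hypothesis 3.2 holds and $P_{\rm reg}^\infty=0$, it holds with the $C_N$ of (2) for every $N$.*
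3. **Slow baseline.** *If $(P_{\rm reg}^N-P_{\rm reg}^\infty)^{1/N}\to1$, it holds for all large $N$ with $C_N=(1+v/2)^N-1\ge vN/2$.*

Case 1 recovers the original conclusion from the assumptions its argument uses. As in that argument, whose $C_N$ has the form $(c_1N-c_2\sqrt N-\epsilon)/(1+\epsilon)$, positivity begins only after a threshold. Case 3 needs no fidelity assumption. It covers baselines that converge by a power law, the regime studied by Schaeffer et al. (2025).

> *Under Hypotheses 3.1–3.3, the printed inequality is valid for large budgets if the baseline has no blind spots or converges slower than every exponential.*

## 5 How Tight Is the Corrected Bound

Proposition 4.1 shows the need for $\Delta$. We now examine the other features of Theorem 3.5.

**Proposition 5.1.**

1. **Variance bound.** *There is an instance satisfying Hypotheses 3.1 and 3.2, with $\mu=1$ and $\epsilon=\Delta=0$, in which (1) forces $C_N<1$ for every $N$.*
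2. **Positivity.** *There is an instance satisfying Hypotheses 3.1–3.3, with $\epsilon=\Delta=0$, in which (1) forces $C_1\le0$.*
3. **Rate.** *For any $c>1$ and $N\ge2$, replacing $v$ by $cv$ makes (3) false on some instance satisfying Hypotheses 3.1–3.3.*

## 6 Additional Related Work

The model and the first two hypotheses are due to Wang et al. (2026). So is the plan of comparing diversified sampling with repeated use of one random mode, and then setting aside unsolvable inputs. We know of no other proof or earlier correction of their theorem.

Our Jensen step is a case of the classical log-convexity of moments (Hardy et al., 1952). Its closest use in this area is by Dang et al. (2025), who bound Pass@$N$ through $\mathbb Ef^N\ge(\mathbb Ef^2)^{N/2}$, averaging over problems. Applied over modes, their inequality would give our bound with exponent $N/2$ in place of $N-1$ for $N\ge2$. Shah et al. (2026) also turn variation among strategies into a Pass@$N$ gain. They compare one sample from each strategy with independent samples from the mixture, so their baseline is our diversified policy.

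Zhang et al. (2024) optimize the allocation of samples across configurations. They motivate mixing with a crossed two-by-two example of the same shape as Example I. Jeong (2026) and Iyengar (2026) use convexity to characterize when splitting a budget between two configurations helps. Our proofs do not rely on any of these results.

## 7 Conclusion

Dispersion and fidelity alone do not make diversified sampling converge faster than the baseline. With a variance bound and a term for blind spots, they give an exponential gain by a short second-moment argument. The gain increases with $\mu$ and decreases with $\epsilon$ at fixed $\sigma$, in agreement with the diversity–fidelity trade-off of Wang et al. Our counterexamples concern their theorem and have no bearing on their measurements.

## A Theoretical Details

### A.1 Proof of the Main Theorem

In Steps 1 and 2, fix $r\in S$ and take expectations over $\zeta$. Since $q$ is integrable, $f>0$ almost surely. Put

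$$
X=f/a,\qquad T=\log X=q-\log a,\qquad m=\mathbb E|T|,
$$

so that $\mathbb EX=1$.

**Step 1: Dispersion gives variance.** Hypothesis 3.1 gives $\mu\le\mathbb E|T-\mathbb E_\xi T|\le2m$. Hypothesis 3.3 gives $\|T\|_2\le\sigma+|\mathbb ET|\le\sigma+m$. For every real $t$,

$$
|t|\le|e^t-1|\,(1+|t|),
$$

because $e^t\ge1+t$ when $t\ge0$, and $e^t\le1/(1+|t|)$ when $t<0$. Taking $t=T$ and applying Cauchy–Schwarz yields $m\le\|X-1\|_2\,(1+\sigma+m)$. Since $m\ge\mu/2$,

$$
\operatorname{Var}X\ \ge\ \Big(\frac{m}{1+\sigma+m}\Big)^2\ \ge\ v .
$$

**Step 2: Variance gives an exponential gain.** As $\mathbb EX=1$, weighting by $X$ defines a probability measure. Jensen's inequality for this measure and the convex function $x^{N-1}$ gives

$$
\frac{\mathbb Ef^N}{a^N}=\mathbb E\big[X\cdot X^{N-1}\big]\ \ge\ \big(\mathbb E[X\cdot X]\big)^{N-1}\ \ge\ (1+v)^{N-1}. \tag{5}
$$

**Step 3: Average over inputs.** On $S$, inequality (5) shows that $a^N\le(1+v)^{1-N}\to0$. Off $S$, both policies always fail. Hence $P_{\rm div}^\infty=\mathbb P(r\notin S)\le P_{\rm reg}^\infty$, and integrating (5) over $S$ gives

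$$
P_{\rm div}^N-P_{\rm div}^\infty=\mathbb E_r\big[a^N\mathbf 1\{r\in S\}\big]\ \le\ (1+v)^{1-N}\,W_N . \tag{6}
$$

Hypothesis 3.2, averaged over $\xi$, gives

$$
W_N=\mathbb E_{r,\zeta}f^N-P_{\rm div}^\infty\ \le\ (1+\epsilon)P_{\rm reg}^N-P_{\rm div}^\infty=(1+\epsilon)\big(P_{\rm reg}^N-P_{\rm reg}^\infty+\Delta\big).
$$

Substituting into (6) proves (3).

Finally, $C_N$ is increasing because $v>0$, and Bernoulli's inequality gives $C_N\ge\big((N-1)v-\epsilon\big)/(1+\epsilon)$. Also $\mu^2\le\mathbb E_\eta\operatorname{Var}_\xi q\le\sigma^2$ at any solvable input, so $v\ge\mu^2/(2+3\sigma)^2$. This gives the stated positivity and growth. (If $S$ is empty, all failure probabilities equal one, and we may take $\sigma\ge\mu$.) ∎

### A.2 Proofs for Section 4

**Proof of Proposition 4.1.** In both examples $\eta$ is constant. On each solvable input, $q$ takes two equally likely values at distance $\log2$. So Hypotheses 3.1 and 3.3 hold with $\mu=\sigma=\frac12\log2$.

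In Example I, symmetry gives fidelity with $\epsilon=0$. In Example II, the fidelity ratio for prompt 1 is $(1+2^{-N})/(1+4^{-N})$. It equals $6/5$ at $N=1$ and $20/17$ at $N=2$, and is at most $9/8$ afterwards. So $\epsilon=1/5$ works. These bounds also hold with the prompts exchanged, as the appendix version of the original hypothesis requires.

By Table 1, the ratio $(P_{\rm reg}^N-P_{\rm reg}^\infty)/(P_{\rm div}^N-P_{\rm div}^\infty)$ equals $\frac12(2/3)^N$ in Example I and $(2/3)^N$ in Example II. Inequality (1) requires it to be at least $1+C_N\ge1$. ∎

**Proof of Corollary 4.2.** The comparison of limits and (6) were proved without Hypothesis 3.2. For Case 1, substitute (4) into (6). In Case 2 both limits vanish, so $\Delta=0$ and (3) is (1). In Case 3, use $W_N\le1$ in (6) to get

$$
(1+v/2)^N\big(P_{\rm div}^N-P_{\rm div}^\infty\big)\le(1+v)\Big(\frac{1+v/2}{1+v}\Big)^N .
$$

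The $N$th root of the right side tends to a limit below one. The right side is therefore at most $P_{\rm reg}^N-P_{\rm reg}^\infty$ for all large $N$. ∎

### A.3 Proof of Proposition 5.1

Throughout, $\eta$ is constant. A variable taking two values at distance $L$, with probabilities $p$ and $1-p$, has mean absolute deviation $2p(1-p)L$ and variance $p(1-p)L^2$.

**Variance bound.** Let $r=(t,u)$ be uniform on $(0,1)\times\mathbb R/\mathbb Z$, let $\xi$ be uniform on $\mathbb R/\mathbb Z$, and let $\xi^0=0$. Set

$$
f(r,\xi)=\begin{cases}(1-t)\,e^{-2/t}&\text{if }\xi-u\in[0,t/2)\pmod 1,\\ 1-t&\text{otherwise.}\end{cases}
$$

The dispersion at $r$ is $2-t\ge1$, and rotation invariance gives $\epsilon=0$. Since $f\le1-t$, both failure probabilities are at most $1/(N+1)$, so both limits vanish. Since $a\ge(1-t/2)(1-t)\ge(1-t)^2$, we have $P_{\rm div}^N\ge1/(2N+1)$. Thus (1) forces $1+C_N\le(2N+1)/(N+1)<2$.

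**Positivity.** Halve the four single-attempt probabilities in Example I. The hypotheses still hold with $\epsilon=0$, both limits vanish, and $P_{\rm div}^1=P_{\rm reg}^1=3/8$.

**Rate.** Let $r$ and $\xi$ be uniform on $\{1,\dots,k\}$, with $k\ge2$, $\xi^0=1$ and $p=1/k$. Set $f=e^{-L}$ if $r=\xi$, and $f=1$ otherwise. The hypotheses hold with

$$
\epsilon=0,\qquad\mu=2p(1-p)L,\qquad\sigma=\sqrt{p(1-p)}\,L .
$$

Here $P_{\rm div}^\infty=0$, so (3) with $cv$ in place of $v$ reads $P_{\rm reg}^N/P_{\rm div}^N\ge(1+cv)^{N-1}$. As $L\to\infty$,

$$
\frac{P_{\rm reg}^N}{P_{\rm div}^N}=\frac{1-p+pe^{-NL}}{(1-p+pe^{-L})^N}\to\Big(1+\frac p{1-p}\Big)^{N-1},
\qquad
v\to\frac{p(1-p)}{\big(1+\sqrt{p(1-p)}\big)^2}.
$$

For $N\ge2$, the modified bound would therefore imply $c\le\big(1+\sqrt{p(1-p)}\big)^2/(1-p)^2$. Letting $k\to\infty$ gives $c\le1$. ∎

### A.4 A Baseline That Redraws the Base Mode

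Appendix B.1 of Wang et al. describes a baseline that redraws $\eta$ at each attempt, unlike the displays accompanying their theorem. Its failure probability is $\mathbb E_r\big(\mathbb E_\eta f(r,\eta,\xi^0)\big)^N$. The two baselines agree when $\eta$ is constant, so Table 1 refutes the printed theorem under either reading.

For the redrawn baseline, regard $\eta$ as part of the solver's internal randomness. That is, replace $f$ by $\bar f(r,\xi)=\mathbb E_\eta f(r,\eta,\xi)$. Theorem 3.5 and Corollary 4.2 then apply unchanged, with the hypotheses imposed on $\bar f$.

Imposing them on $f$ would not suffice. Take one input and uniform bits $\eta,\xi$, with $f=\frac14$ if $\eta=\xi$ and $f=\frac12$ otherwise. Hypotheses 3.1–3.3 hold for $f$ with $\epsilon=0$ and $\mu=\sigma=\frac12\log2$. Yet the diversified policy and the redrawn baseline both fail with probability $(3/8)^N$.
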